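# Meta Learning Linear Mixture MDPs Needs a Second Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller and Pacchiano (2022) bound the transfer regret of an agent that is told the mean of a distribution of linear transition models. They propose learning this mean from training tasks, in their model and in any other regression-based one. We study when a learner can match their oracle in $d$-dimensional linear mixture MDPs with horizon $H$ and task variance $\sigma^2$.

For every $\gamma\in(0,1/2)$ we construct task distributions on which the oracle has regret at most $\sigma^2$ per step, whereas every learner that sees one episode of each of $d^{c(\gamma)H}$ tasks has regret $\Omega(\min\{1,d^{1/2-\gamma}\sigma^2\})$. Every task is exactly linear. The exponent $1/2$ and the task count $d^{\Theta(H)}$ are optimal.

With two episodes per task the obstruction disappears. A weighted regression then matches the oracle's guarantee from polynomially many tasks, with no dimension factor and no coverage assumption.

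## 1 Introduction

Meta reinforcement learning (RL) uses past tasks to act well in a new task from the same distribution. When each task is a parameter vector, a natural summary of the past is the mean parameter, or bias.

Müller and Pacchiano (2022) develop this idea for MDPs with linear transition models. Given the mean by an oracle, their transfer regret is controlled by the spread of the tasks. For their two estimators of the mean, the bounds contain further terms that need not vanish as the number of tasks grows. They also suggest that the approach brings similar gains for any RL algorithm based on linear regression. This leads to the question:

*Can a bias learned from polynomially many tasks always be as useful as the true mean?*

In linear bandits it can, since a random task produces the same expected observations as the mean task. In an MDP, the task also determines which states are visited. The data at each state therefore come from a selected population of tasks.

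We show that the cost of this selection depends sharply on the number $N$ of episodes per training task. In the table, $\mathrm{Mad}\le\sigma$ is the mean distance of a task from the mean task.

| Learner | Transfer regret per step | Result |
|---|---|---|
| Oracle | $\le H\,\mathrm{Mad}+H^2\sigma^2$ | Proposition 4.1 |
| $N=1$, at most $d^{cH}$ tasks | $\ge\frac1{32}\min\{1,d^{1/2-\gamma}\sigma^2\}$, even with $\mathrm{Mad}\le\sigma^2$ | Theorem 5.1 |
| $N=1$, polynomially many tasks | $\le H\,\mathrm{Mad}+\tilde O(\sqrt d)H^2\sigma^2$ | Theorem 5.3 |
| $N\ge2$, polynomially many tasks | $\le H\,\mathrm{Mad}+45H^2\sigma^2$ | Theorem 5.3 |

The upper bounds include the model of Müller and Pacchiano. The lower bound is for its parent class, linear mixture MDPs, and so limits the extension they propose. Theorem 5.4 shows that it cannot occur in their own model when the next-state features have bounded dimension and bounded regularity constants.

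## 2 Related Work

Learning a bias was studied for regression by Denevi et al. (2018) and for bandits by Cella et al. (2020). Konobeev et al. (2021) give matching bounds for Gaussian regression with fixed designs. Zhang and Sinclair (2026) study transfer from a shifted offline linear mixture MDP. The bias of pooled regression under task-dependent designs is familiar from panel data; see Chernozhukov et al. (2025).

The closest lower bounds are those of Du et al. (2020) and Lattimore et al. (2020). They use nearly orthogonal vectors to show that misspecification can be amplified by about $\sqrt d$, and we borrow this device. Their environments are not linear. Weisz et al. (2021) obtain hardness with a linear optimal value function, in a class that is already hard for a single task. Our tasks are all exactly linear and individually learnable. The misspecification arises only from averaging them.

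Exponential lower bounds are also known for latent MDPs (Kwon et al., 2021) and adversarial transitions (Tian et al., 2021; Wang et al., 2026). Placing such an instance on a fraction $\eta$ of the tasks directly gives a loss of order at most $\eta$. In our construction, a fraction $d^{-1/2+\gamma}$ of the tasks causes constant loss on all the others. We use two further classical devices: tensor powers of nearly orthogonal vectors (Alon, 2009) and random sign masks from secure computation (Feige et al., 1994).

Our algorithm combines value-targeted regression (Ayoub et al., 2020) with optimistic elimination (Jiang et al., 2017; Modi et al., 2020). For $N=1$ its analysis is the usual misspecified one, together with the observation that the misspecification is of second order. The new step is the weighting for $N=2$. Products of independent samples from one task are used by Kong et al. (2020), and our determinant argument is in the spirit of DeVore et al. (2013).

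## 3 Background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|z\|_\Omega^2=z^\top\Omega z$, and $[n]=\{1,\dots,n\}$.

### 3.1 Meta RL in linear mixture MDPs

All tasks share finite state and action sets, a starting state, a horizon $H$, and known rewards in $[0,1]$. An episode consists of $H$ observed transitions. The task $\theta\in\mathbb R^d$ has kernel
$$P_\theta(s'\mid s,a)=\langle\varphi(s,a,s'),\theta\rangle$$
for known features $\varphi$. Put $\varphi_V(s,a)=\sum_{s'}\varphi(s,a,s')V(s')$.

**Assumption 3.1 (Regularity).** We have $\|\varphi_V(s,a)\|\le1$ for every $V$ with values in $[0,1]$. Tasks lie in the compact convex set $\Theta$ of parameters of norm at most $B$ that define a transition kernel.

This is the standard normalisation (Zhou et al., 2021). A *linear transition model* has the form $P(s'\mid s,a)=\phi(s,a)^\top M\psi(s')$ with $M\in\mathbb R^{d_1\times d_2}$ (Yang and Wang, 2020). It is the special case $d=d_1d_2$ and $\theta=\sqrt{C_\phi}\,C_\psi M$, in terms of the regularity constants of Müller and Pacchiano.

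For a task distribution $\mathcal T$ with mean $\bar\theta$, let
$$\mathrm{Var}=\mathbb E\|\theta-\bar\theta\|^2,\qquad \mathrm{Mad}=\mathbb E\|\theta-\bar\theta\|.$$
A learner plays at most $N$ episodes in each of $G$ independent tasks from $\mathcal T$. It then plays $K$ episodes, or $T=KH$ steps, in an independent test task. It may adapt in both phases. The *meta transfer regret* $\mathrm{Mtr}_T$ is its expected regret on the test task, averaged over all randomness.

### 3.2 Value-targeted regression and selection bias

Let $J_\theta(\pi)\in[0,1]$ be the expected return divided by $H$, and let $J^*_\theta$ be its maximum. For $w\in\Theta$, fix a deterministic optimal policy $\pi_w$ by backward induction. Let $V^w_h$ be its value functions divided by $H$, with $V^w_{H+1}=0$.

To *probe* $w$ in a task, run $\pi_w$ for one episode and record
$$X=\sum_{h=1}^H\varphi_{V^w_{h+1}}(s_h,a_h),\qquad Y=\sum_{h=1}^HV^w_{h+1}(s_{h+1}).$$
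Let $x_\theta(w)$ be the mean of $X$ in task $\theta$, and let $\bar x(w)=\mathbb E\,x_\theta(w)$. In task $\theta$, the mean of $Y$ is $\langle x_\theta(w),\theta\rangle$. In a random task it is $\langle\bar x(w),\bar\theta\rangle+b(w)$, where
$$b(w)=\mathbb E\langle x_\theta(w)-\bar x(w),\,\theta-\bar\theta\rangle. \tag{1}$$
We call $b(w)$ the *selection bias*.

## 4 Transfer regret with oracle access

As the regularisation tends to infinity, Theorem 4.3 of Müller and Pacchiano gives regret $O(TH\,\mathrm{Mad})$ for the bias $\bar\theta$. We take the agent that always plays $\pi_{\bar\theta}$ as our oracle. The following two facts use standard arguments and fix the benchmark. Their proofs are in Appendix B.

**Proposition 4.1 (Oracle regret).** The oracle has $\mathrm{Mtr}_T\le T(H\,\mathrm{Mad}+H^2\,\mathrm{Var})$.

**Proposition 4.2 (The first-order term is necessary).** Let $H\ge3$, $0<\sigma\le1/H$ and $K\le1+1/(8H^2\sigma^2)$. There is a distribution of four-state tasks with $\mathrm{Mad}=\sigma$ and $\mathrm{Var}=\sigma^2$ on which every learner has $\mathrm{Mtr}_T\ge TH\sigma/288$, for all $N$ and $G$.

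## 5 Meta learning without an oracle

### 5.1 One episode per task: a lower bound

**Theorem 5.1 (Transfer regret with one episode).** For every $\gamma\in(0,1/2)$ there are $c>0$, $H_0$ and $d_0$ with the following property. Let $d\ge d_0$, $H_0\le H\le d^c$ and $\sigma>0$. There are features and rewards satisfying Assumption 3.1 with $B\le d^\gamma$, and a finite family of task distributions, such that:

1. Every member has $\mathrm{Var}\le\sigma^2$ and $\mathrm{Mad}\le\sigma^2$, and its oracle has $\mathrm{Mtr}_T\le T\sigma^2$.
2. For every learner with $N=1$, $G\le d^{cH}$ and $K\le d^{1-\gamma}$, some member has
$$\mathrm{Mtr}_T\ge\frac T{32}\min\{1,\,d^{1/2-\gamma}\sigma^2\}.$$

The proof is in Appendix C. The learner may know the family and use unlimited computation.

In the construction, the agent spells a word and is rewarded according to the parity of some random signs. The typical task favours one hidden word. Linearity forces a faint signal at the other words, from which the hidden word could normally be recovered by regression. A small population of other linear tasks cancels this signal exactly at every word except the hidden one. The learner is left with exhaustive search.

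The number of tasks in the theorem has the right form, as we show in Appendix F.

**Proposition 5.2 (Exponentially many tasks suffice).** With $N=1$ and $G=\tilde O(d^{3H}/\varepsilon^2)$, a learner can have transfer regret at most that of the oracle plus $\varepsilon T$.

### 5.2 Weighted global regression: a two-episode estimator

Suppose that $\mathrm{Var}\le\sigma^2$ for a known $\sigma>0$, and put $\zeta=H^2\sigma^2$. For probes $w_1,\dots,w_t$, define
$$\Sigma_{ij}=\sigma^2\,\mathbb E\langle x_\theta(w_i)-\bar x(w_i),\;x_\theta(w_j)-\bar x(w_j)\rangle. \tag{2}$$
By (1), the vector of selection biases lies in the ellipsoid described by $\Sigma$. Two episodes from the same task allow us to estimate $\Sigma$, and we use this estimate to weight the regression.

> **Algorithm 1: Weighted Global Regression**
>
> **Input:** $\sigma$ and $N\in\{1,2\}$.
>
> **Initialise:** $\mathcal C_0=\Theta$, $\;n=d\,(1+\lceil\ln(1+B^2H^2/\zeta^2)\rceil)$, $\;n_0=\lceil8n^2H^2\zeta^{-2}\ln(6n^2/\zeta)\rceil$.
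>
> **For** $t=1,\dots,n$:
>
> 1. Choose $w_t\in\arg\max_{w\in\mathcal C_{t-1}}J_w^*$.
> 2. Probe $w_t$ in $n_0$ new tasks. Let $\hat x_t,\hat y_t$ be the averages of $X,Y$. Let $A_t$ have rows $\hat x_1,\dots,\hat x_t$, and put $\mathbf y_t=(\hat y_1,\dots,\hat y_t)$.
> 3. If $N=1$, set $\Omega_t=n\zeta^2I$.
> 4. If $N=2$, then for each $i\le t$ let $\hat\Sigma_{it}=\hat\Sigma_{ti}$ be the average of $n_0$ independent copies of $\sigma^2\langle X,X'-X''\rangle$. Here $X$ and $X'$ probe $w_i$ and $w_t$ in one new task, and $X''$ probes $w_t$ in another. Set $\Omega_t=(\hat\Sigma_{ij})_{i,j\le t}+2\zeta^2I$.
> 5. Set $\mathcal C_t=\{w\in\Theta:\|A_tw-\mathbf y_t\|_{\Omega_t^{-1}}\le2\}$.
> 6. Set $\Gamma_t=\Omega_t+B^2A_tA_t^\top$ and $\rho_t=(\det\Gamma_t/\det\Gamma_{t-1})^{1/2}$, with $\det\Gamma_0=1$.
>
> **Output:** the bias $w_\tau$, where $\tau$ minimises $\rho_t$. Play $\pi_{w_\tau}$ in the test task.

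If some $\Omega_t$ is not positive definite, or some $\mathcal C_t$ is empty, the output is arbitrary.

**Theorem 5.3 (Transfer regret of weighted regression).** Let $\mathrm{Var}\le\sigma^2<1/H^2$. Algorithm 1 uses $\tilde O(d^4/\sigma^4)$ tasks and satisfies
$$\frac{\mathrm{Mtr}_T}{T}\le H\,\mathrm{Mad}+\begin{cases}24\sqrt n\,H^2\sigma^2,&N=1,\\[2pt]45\,H^2\sigma^2,&N=2.\end{cases}$$

The proof is in Appendix D. Theorems 5.1 and 5.2 of Müller and Pacchiano involve either the smallest eigenvalue of each task's design or a misalignment term. Neither appears here.

### 5.3 Linear transition models: a one-episode estimator

In a linear transition model, a substitute for $\Sigma$ can be computed from the features. Let $C_z=C_\psi C_\psi'$ be the product of the two next-state regularity constants of Müller and Pacchiano, recalled in Appendix E.

**Theorem 5.4 (One episode in linear transition models).** Consider a linear transition model with $\mathrm{Var}\le\sigma^2<1/H^2$. A learner with $N=1$ and $G=\mathrm{poly}(d,H,B,C_z,1/\sigma)$ achieves
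$$\frac{\mathrm{Mtr}_T}{T}\le H\,\mathrm{Mad}+O\Big(1+C_zd_2\sqrt{\ln(2+C_zBH/\zeta)}\Big)H^2\sigma^2 .$$

The state-action dimension $d_1$ does not appear in this regret bound. The proof is in Appendix E.

### 5.4 One episode versus two

1. **The oracle's gain can be lost entirely.** Take $\sigma^2=d^{-1/2+\gamma}$ in Theorem 5.1. The tasks have norm at least $2$ and vanishing variance, so this is the high-bias, low-variance regime. The oracle has regret $o(T)$. A one-episode learner has regret at least $T/32$, and so gains at most a constant factor over learning in isolation.
2. **A second episode restores it.** On the same distributions, Algorithm 1 with $N=2$ has regret $o(T)$ from polynomially many tasks. For $H=\lfloor d^c\rfloor$, one episode per task requires $\exp(d^{\Omega(1)})$ tasks.
3. **The rates differ.** Fix $\gamma$ and a large constant $H$, and take $K=1$, $G=d^9$ and $1/d\le\sigma<1/H$. Over distributions with $\mathrm{Var}\le\sigma^2$, the optimal worst-case regret per step is $\Theta(\sigma)$ for $N\ge2$. For $N=1$ it is $\min\{1,\sigma+\sqrt d\,\sigma^2\}$, up to a factor $\tilde O(d^\gamma)$. The two separate near $\sigma=d^{-1/2}$, and one-episode transfer fails near $\sigma=d^{-1/4}$.

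## 6 Discussion

Small task variance makes the mean a useful bias, but it does not ensure that an equally useful bias can be learned. In linear mixture MDPs, the missing information is how the visited features vary from task to task. Two episodes known to share a task reveal enough of it.

Several gaps remain. The one-episode bounds differ by $d^\gamma$, logarithms and powers of $H$. We do not know whether the factor $C_zd_2$ in Theorem 5.4 is needed. Algorithm 1 uses optimistic planning, for which we claim no computational efficiency, and its training regret is not counted. Finally, the matching bounds concern test tasks that are too short to be learned from scratch.

---

# Supplementary Material

Appendix A collects three lemmas and Appendix B treats the oracle. Appendix C proves the main lower bound. Appendices D–F prove the upper bounds.

## A Useful lemmas

Throughout this section, $\mathrm{Var}\le\sigma^2$ and $\zeta=H^2\sigma^2$.

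**Lemma A.1.** For $w,\theta,\theta'\in\Theta$:

1. $J_w^*-J_\theta(\pi_w)=\langle x_\theta(w),w-\theta\rangle$.
2. Under a fixed policy, the laws of $(s_h,a_h)$ in tasks $\theta$ and $\theta'$ are within $(h-1)\|\theta-\theta'\|$ in total variation.
3. $\|x_\theta(w)\|\le H$ and $\|x_\theta(w)-x_{\theta'}(w)\|\le H^2\|\theta-\theta'\|$.

*Proof.* Along a trajectory of $\pi_w$, the Bellman equation gives
$$V_h^w(s_h)=r(s_h,a_h)/H+\langle\varphi_{V^w_{h+1}}(s_h,a_h),w\rangle.$$
Summing over $h$ yields $J_w^*+Y=\sum_hr(s_h,a_h)/H+\langle X,w\rangle$. Taking expectations in task $\theta$ proves part 1.

Assumption 3.1, applied to indicator functions, bounds the one-step total variation distance by $\|\theta-\theta'\|$. A step-by-step coupling proves part 2.

Each summand of $X$ has norm at most $1$. Part 3 follows because $\sum_{h\le H}2(h-1)\le H^2$. ∎

**Lemma A.2.** For any probes $w_1,\dots,w_t$ and $z\in\mathbb R^t$,
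$$\Big(\sum_iz_ib(w_i)\Big)^2\le z^\top\Sigma z,\qquad \Sigma_{ii}\le\zeta^2.$$
In particular, $|b(w)|\le\zeta$.

*Proof.* Apply Cauchy–Schwarz to $\mathbb E\langle\sum_iz_i(x_\theta(w_i)-\bar x(w_i)),\theta-\bar\theta\rangle$. For the diagonal, Lemma A.1 gives
$$\mathbb E\|x_\theta(w)-\bar x(w)\|^2\le\mathbb E\|x_\theta(w)-x_{\bar\theta}(w)\|^2\le H^4\sigma^2.\qquad∎$$

**Lemma A.3.** For every $w\in\Theta$,
$$\mathbb E[J^*_\theta-J_\theta(\pi_w)]\le H\,\mathrm{Mad}+\zeta+(J^*_{\bar\theta}-J^*_w)+\langle\bar x(w),w-\bar\theta\rangle.$$

*Proof.* Lemma A.1 gives $J_\theta^*-J^*_{\bar\theta}\le J_\theta^*-J_{\bar\theta}(\pi_\theta)\le H\|\theta-\bar\theta\|$. It also gives
$$\mathbb E[J_w^*-J_\theta(\pi_w)]=\langle\bar x(w),w-\bar\theta\rangle-b(w).$$
Add these to $J^*_{\bar\theta}-J_w^*$ and use $|b(w)|\le\zeta$. ∎

## B Analysing the oracle

Proposition 4.1 is Lemma A.3 with $w=\bar\theta$ and $\sigma^2=\mathrm{Var}$.

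*Proof of Proposition 4.2.* The first action $a\in\{\pm1\}$ leads to a state $s_a$. From there, each step reaches an absorbing goal with probability $p=1/H+a\vartheta/2$, and otherwise stays at $s_a$. The reward is $1$ at the goal and $0$ elsewhere. Let $\vartheta=\pm\sigma$ with equal probability.

Take $\theta=(2,\vartheta)$. The first feature is half the kernel at $\vartheta=0$. At $s_a$, the second feature is $a/2$ for reaching the goal and $-a/2$ for staying. Elsewhere it is zero. Assumption 3.1 holds.

The expected return is $\sum_{i=1}^{H-2}(1-(1-p)^i)$. For $p\in[\frac1{2H},\frac3{2H}]$, its derivative is at least
$$\Big(1-\frac3{2H}\Big)^H\frac{(H-1)(H-2)}2\ge\frac{H^2}{72}.$$
So the wrong first action costs at least $H^2\sigma/72$.

The training data are independent of the test task. Each test episode contributes at most $H\cdot4H\sigma^2$ to the KL divergence between the two values of $\vartheta$. Before each of the $K$ episodes, the divergence is therefore at most $1/2$. By Pinsker's inequality, the first action is wrong with probability at least $1/4$. ∎

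## C Proof of the lower bound for one episode

### C.1 Parameters

Set
$$m=\lceil4/\gamma\rceil,\qquad c=\frac1{20m^2},\qquad H_0=20m,$$
$$D=\lfloor(d/2)^{1/m}\rfloor,\qquad k=\Big\lfloor\frac{H-2m}4\Big\rfloor,\qquad L=k+m,$$
$$\mu^2=\frac{4k\ln D}D,\qquad R^2=\frac{2kDL}{\mu^2}.$$
Then $k\ge H/5\ge4m$, $\;k+L\le H/2$, and $k,L\le d^c$.

For all $d$ above a threshold depending only on $\gamma$,
$$D\ge d^{1/(2m)},\qquad \mu\le\tfrac12,\qquad \mu^m\le d^{-1/2+1/m},\qquad 4\le R^2\le LD^2\le d^{c+2/m}.$$
The third bound follows from $\mu^m=(4k\ln D)^{m/2}D^{-m/2}$, $\;k^{m/2}\le d^{1/(40m)}$ and $D^m\ge d/2^{m+1}$. Enlarging the threshold if necessary,
$$2k\mu^mR^2\le d^{-1/2+\gamma},\qquad K\mu^{2m}\le\tfrac18,\qquad G+K\le D^k/4. \tag{3}$$
For the last inequality, note that $D^{k/2}\ge d^{k/(4m)}\ge\max\{d,d^{cH}\}$.

A *word* is an element $\mathbf a\in[D]^k$. Choose unit vectors $v_{\mathbf a}\in\mathbb R^D$ with
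$$|\langle v_{\mathbf a},v_{\mathbf a'}\rangle|\le\mu\qquad(\mathbf a\ne\mathbf a').$$
Such vectors exist. For independent uniform vectors in $\{\pm D^{-1/2}\}^D$, each pair fails with probability at most $2e^{-D\mu^2/2}=2D^{-2k}$, and there are fewer than $D^{2k}/2$ pairs.

Define the unit vectors
$$u(\mathbf a)=\frac1{\sqrt{2k}}\big(e_{a_i}\otimes(1,v_{\mathbf a})\big)_{i\in[k]}\in\mathbb R^{kD(D+1)}.$$
For $i\in[k]$, $U\subseteq[D]$ and $z\in\mathbb R^{D+1}$, the function
$$\mathbf a\mapsto\mathbf 1[a_i\in U]\,\langle(1,v_{\mathbf a}),z\rangle \tag{4}$$
is linear in $u(\mathbf a)$, with a coefficient vector of squared norm $2k|U|\|z\|^2$.

### C.2 The MDPs

The action set is $[D]$. In the first $k$ steps the agent spells a word $\mathbf a$, which the state records. In the next $L$ steps, actions have no effect and the state records random signs $o_1,\dots,o_L$. The state is then absorbing. It pays reward $1$ per step if $\chi(o)=\prod_lo_l$ equals $1$. All other rewards are zero.

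A task is a vector $\theta=(2,\theta^{(0)},\theta^{(1)},\dots,\theta^{(L)})$, with $\theta^{(0)}\in\mathbb R^{D^m}$ and the other blocks in $\mathbb R^{kD(D+1)}$. Its signs follow
$$P_\theta(o_l\mid\mathbf a,o_{<l})=\frac12\Big(1+o_l\langle u(\mathbf a),\theta^{(l)}\rangle+\mathbf 1[l=L]\,\chi(o)\langle v_{\mathbf a}^{\otimes m},\theta^{(0)}\rangle\Big). \tag{5}$$

This is a linear mixture MDP with the following features:

- The first coordinate is half the kernel in which all signs are fair.
- On the transition producing $o_l$, block $l$ is $\frac12o_lu(\mathbf a)$.
- On the transition producing $o_L$, block $0$ is $\frac12\chi(o)v_{\mathbf a}^{\otimes m}$.
- All other entries are zero.

For $V$ with values in $[0,1]$, the vector $\varphi_V$ has at most three nonzero blocks, each of norm at most $1/2$. Hence $\|\varphi_V\|\le1$. The dimension is $1+D^m+LkD(D+1)$, which is at most $d$ for large $d$. We pad with zeros.

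### C.3 The task distributions

Put $\Delta=\min\{1,d^{1/2-\gamma}\sigma^2\}$, and define $\eta$ by
$$\eta=(1-\eta)\,k\mu^m\Delta. \tag{6}$$
By (3), $\eta\le1/2$. For each hidden word $\mathbf j$, we define a distribution $\mathcal T_{\mathbf j}$.

**Typical task.** With probability $1-\eta$, take $\theta^{(0)}=\Delta v_{\mathbf j}^{\otimes m}$ and $\theta^{(1)}=\dots=\theta^{(L)}=0$.

**Masking tasks.** With probability $\eta$, draw $i$ uniformly from $[k]$. Independently, draw $\xi\in\{\pm1\}^L$ uniformly subject to $\prod_l\xi_l=-1$. Define
$$f_{i,l}(\mathbf a)=\begin{cases}\mathbf 1[a_l=j_l],&l<i,\\ 1,&i\le l\le k,\\ \mathbf 1[a_i\ne j_i]\,\langle v_{\mathbf a},v_{\mathbf j}\rangle/\mu,&k<l\le L.\end{cases}$$
Each function has the form (4), with squared coefficient norm at most $2kD/\mu^2$. Set $\theta^{(0)}=0$, and let $\theta^{(l)}$ be $\xi_l$ times this coefficient vector. Thus $\langle u(\mathbf a),\theta^{(l)}\rangle=\xi_lf_{i,l}(\mathbf a)$.

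We have $|f_{i,l}|\le1$ at every word, because $a_i\ne j_i$ implies $\mathbf a\ne\mathbf j$. So (5) defines a valid kernel for every task. Also $\|\theta\|^2\le4+R^2$, so we may take $B\le d^\gamma$.

**Proof of part 1.** A masking task is at squared distance at most $1+R^2\le2R^2$ from the typical task. Therefore
$$\mathrm{Var}\le2\eta R^2,\qquad \mathrm{Mad}\le2\sqrt2\,\eta R\le2\eta R^2.$$
By (3) and (6), $2\eta R^2\le d^{-1/2+\gamma}\Delta\le\sigma^2$.

Since $\mathbb E\xi_l=0$, the mean task is the typical task with $\Delta$ replaced by $(1-\eta)\Delta$. In both, $\mathbf j$ is the unique optimal word. The oracle thus incurs regret only on masking tasks, for a total of at most $\eta T\le\sigma^2T$. ∎

### C.4 Exact cancellation

**Lemma C.1.** If the word $\mathbf a$ is spelled in a fresh task from $\mathcal T_{\mathbf j}$, the signs have law
$$2^{-L}\big(1+(1-\eta)\Delta\,\chi(o)\,\mathbf 1[\mathbf a=\mathbf j]\big).$$

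*Proof.* Write $\beta=\langle v_{\mathbf a},v_{\mathbf j}\rangle^m$. In the typical task, the law is
$$2^{-L}(1+\Delta\beta\chi(o)). \tag{7}$$

In a masking task it is $2^{-L}\prod_l(1+o_l\xi_lf_{i,l}(\mathbf a))$. The product of the $\xi_l$ over any nonempty proper subset of $[L]$ has mean zero, and the full product is $-1$. Averaging over $\xi$ therefore gives
$$2^{-L}\Big(1-\chi(o)\prod_lf_{i,l}(\mathbf a)\Big).$$

The product $\prod_lf_{i,l}(\mathbf a)$ equals $\beta/\mu^m$ if $i$ is the first position at which $\mathbf a$ and $\mathbf j$ differ. Otherwise it is zero. Averaging over $i$ gives
$$2^{-L}\Big(1-\frac{\beta\,\chi(o)}{k\mu^m}\,\mathbf 1[\mathbf a\ne\mathbf j]\Big). \tag{8}$$

Mix (7) and (8) with weights $1-\eta$ and $\eta$. If $\mathbf a\ne\mathbf j$, the terms containing $\beta$ cancel by (6). If $\mathbf a=\mathbf j$, then $\beta=1$ and the claimed law follows. ∎

### C.5 Transfer regret

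**Proof of part 2.** Fix a learner. Let $\mathbb Q$ be the law of its whole interaction when all signs are fair. Let $E_{\mathbf j}$ be the event that it never spells $\mathbf j$, in either phase. It spells at most $G+K$ words, so by (3) some $\mathbf j$ has $\mathbb Q(E_{\mathbf j})\ge3/4$.

Let $\mathbb P$ be the law of the interaction under $\mathcal T_{\mathbf j}$, conditional on the test task being typical. Let $\mathbb P'$ be the same process, except that the signs are fair whenever $\mathbf j$ is spelled. The two processes agree until $\mathbf j$ is first spelled, so $\mathbb P(E_{\mathbf j})=\mathbb P'(E_{\mathbf j})$.

Because $N=1$, each training word is chosen before anything is observed about its task. By Lemma C.1, all training signs are therefore fair under $\mathbb P'$.

By (7), each test episode under $\mathbb P'$ has $\chi^2$-divergence, and hence KL divergence, at most $\mu^{2m}$ from fair signs. The chain rule and (3) give $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le1/8$. Pinsker's inequality yields
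$$\mathbb P(E_{\mathbf j})\ge\tfrac34-\tfrac14=\tfrac12.$$

In the typical task, every word other than $\mathbf j$ loses at least
$$(H-k-L)\,\frac{\Delta(1-\mu^m)}2\ge\frac{H\Delta}8$$
in expected return. Expected regret on masking tasks is nonnegative. Thus
$$\mathrm{Mtr}_T\ge(1-\eta)\cdot\frac12\cdot K\cdot\frac{H\Delta}8\ge\frac{T\Delta}{32}.\qquad∎$$

## D Proof of the transfer regret for weighted regression

### D.1 A deterministic lemma

The following lemma needs a bound only on the diagonal of the weights. This is what removes the dimension factor.

**Lemma D.1.** Consider Algorithm 1 with any data and weights such that, for all $t\le n$:

- $\Omega_t\succ0$ has $\Omega_{t-1}$ as its leading block, and its diagonal entries are at most $\omega^2$;
- $\bar\theta\in\mathcal C_t$ and $\|\hat x_t\|\le R_x$.

Suppose that $n=\ell d$ with $\ell\ge\max\{2,\ln(1+B^2R_x^2/\omega^2)\}$. Then
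$$J^*_{w_\tau}\ge J^*_{\bar\theta},\qquad\langle\hat x_\tau,w_\tau-\bar\theta\rangle\le21\omega.$$

*Proof.* The first claim follows from the choice of $w_\tau$ and from $\bar\theta\in\mathcal C_{\tau-1}$.

Choose an orthonormal basis of $\mathbb R^n$ whose first $d$ vectors span a space containing the columns of $A_n$. In this basis, the first $d$ diagonal entries of $\Gamma_n$ sum to at most $\operatorname{tr}\Gamma_n\le n(\omega^2+B^2R_x^2)$. The remaining entries sum to at most $\operatorname{tr}\Omega_n\le n\omega^2$. Hadamard's inequality and the AM–GM inequality give
$$\det\Gamma_n\le\big(\ell(\omega^2+B^2R_x^2)\big)^d\Big(\frac{n\omega^2}{n-d}\Big)^{n-d}\le\omega^{2n}\Big(e\ell\Big(1+\frac{B^2R_x^2}{\omega^2}\Big)\Big)^d\le(e\omega)^{2n}.$$
The last step uses $e\ell\le e^\ell$. Since $\prod_t\rho_t^2=\det\Gamma_n$, we obtain $\rho_\tau\le e\omega$.

The number $\rho_\tau^2$ is a Schur complement of $\Gamma_\tau$. Hence, for some $z\in\mathbb R^{\tau-1}$,
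$$\rho_\tau^2=\|(-z,1)\|_{\Gamma_\tau}^2=\|(-z,1)\|^2_{\Omega_\tau}+B^2\|\hat x_\tau-A_{\tau-1}^\top z\|^2.$$
By the triangle inequality and the diagonal bound, $\|z\|_{\Omega_{\tau-1}}\le\rho_\tau+\omega$.

Put $g=w_\tau-\bar\theta$. Both points lie in $\mathcal C_{\tau-1}$, so $\|g\|\le2B$ and $\|A_{\tau-1}g\|_{\Omega_{\tau-1}^{-1}}\le4$. Therefore
$$\langle\hat x_\tau,g\rangle=\langle\hat x_\tau-A_{\tau-1}^\top z,g\rangle+\langle z,A_{\tau-1}g\rangle\le2\rho_\tau+4(\rho_\tau+\omega)\le21\omega.\qquad∎$$

### D.2 Proof of Theorem 5.3

**Concentration.** Both $Y$ and $\langle X,w\rangle$ lie in $[0,H]$ for every $w\in\Theta$. The variable $\sigma^2\langle X,X'-X''\rangle$ lies in $[-2\zeta,2\zeta]$. Its mean is $\Sigma_{it}$, because episodes are independent given their tasks.

Conditional on the past, Hoeffding's inequality shows that each of the following fails with probability at most $\zeta/(3n^2)$:
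$$|\hat y_t-\langle\hat x_t,\bar\theta\rangle-b(w_t)|\le\zeta/\sqrt n, \tag{9}$$
$$|\langle\hat x_t-\bar x(w_t),w_t-\bar\theta\rangle|\le\zeta, \tag{10}$$
$$|\hat\Sigma_{it}-\Sigma_{it}|\le\zeta^2/n\qquad(N=2). \tag{11}$$
There are at most $3n^2$ such inequalities. All hold with probability at least $1-\zeta$, and we work on this event.

**Weights.** If $N=1$, Lemma A.2 gives $\Sigma\preceq(\operatorname{tr}\Sigma)I\preceq\Omega_t$. We take $\omega=\sqrt n\,\zeta$.

If $N=2$, then (11) gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le\zeta^2$. Thus $\Omega_t\succeq\Sigma+\zeta^2I$, and its diagonal entries are at most $4\zeta^2$. We take $\omega=2\zeta$.

In both cases, $\Omega_t\succeq\Sigma$ and $\Omega_t\succeq\zeta^2I$.

**Confidence sets.** By (9), $\mathbf y_t-A_t\bar\theta$ is the sum of $(b(w_i))_{i\le t}$ and a vector of norm at most $\zeta$. The first has $\Omega_t^{-1}$-norm at most $1$ by Lemma A.2. So does the second, since $\Omega_t\succeq\zeta^2I$. Hence $\bar\theta\in\mathcal C_t$ for every $t$.

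**Regret.** Apply Lemma D.1 with $R_x=H$, then (10) and Lemma A.3. The regret per step is at most $H\,\mathrm{Mad}+2\zeta+21\omega$. The failure event adds at most $\zeta$. Substituting the two values of $\omega$ gives the stated bounds.

The algorithm uses at most $3n^2n_0=\tilde O(d^4/\sigma^4)$ tasks. ∎

## E Proof of the transfer regret for linear transition models

Let $\Psi$ have rows $\psi(s)^\top$, and put $K_\psi=\Psi^\top\Psi$. The regularity conditions are
$$\|\phi\|^2\le C_\phi,\qquad \|\Psi^\top v\|\le C_\psi\|v\|_\infty,\qquad \|K_\psi^{-1}\psi(s)\|\le C'_\psi.$$
Rescale so that $C_\phi=C_\psi=1$. The core is then $\theta$, and the last bound becomes $C_z$. We run Algorithm 1 with different probes and weights.

**Roll-ins.** A *roll-in* follows a policy up to a stage in $\{2,\dots,H\}$. In task $\theta$ it ends at $s$ with probability $\psi(s)^\top\nu_\theta$, where $\nu_\theta$ is the mean of $K_\psi^{-1}\psi$ at its final state. Thus $\bar\nu=\mathbb E\nu_\theta$ can be estimated from single episodes. Lemma A.1 gives
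$$\|\nu_\theta-\nu_{\bar\theta}\|\le2C_zH\|\theta-\bar\theta\|.$$

For a candidate $w$, define the known quantities
$$U_h=\sum_s\phi(s,\pi_w(s,h))\psi(s)^\top,\qquad q_h=\Psi^\top V^w_{h+1}.$$
The regularity conditions give $\|U_h\|_{\rm op}\le1$, $\;\|U_h\|\le\sqrt{d_2}$ and $\|q_h\|\le1$.

After any roll-in, we can play $\pi_w(\cdot,h)$ once and record the $h$-th summands of $X$ and $Y$. In task $\theta$, their means are $U_h\nu_\theta q_h^\top$ and $\langle U_h\nu_\theta q_h^\top,\theta\rangle$.

**A short list of roll-ins.** Put $\lambda=\zeta/(12BH)$. Maintain a list of roll-ins with sample means $\hat\nu_i$, and let $\Lambda=\lambda^2I+\sum_i\hat\nu_i\hat\nu_i^\top$. For each candidate $w$ and each $h\ge2$, estimate the vector $\bar\nu$ of the roll-in $(\pi_w,h)$ by $\hat\nu$. Append this roll-in if $\hat\nu^\top\Lambda^{-1}\hat\nu>1$.

Each addition at least doubles $\det\Lambda$. After $i$ additions,
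$$\det(\Lambda/\lambda^2)\le\big(1+iC_z^2/(d_2\lambda^2)\big)^{d_2}.$$
So the length of the list is at most some $p=O(d_2\ln(2+C_z/\lambda))$. Use enough samples that all these estimates have error at most $\lambda/\sqrt p$, except with probability $\zeta/2$.

After the possible addition, $\hat\nu^\top\Lambda^{-1}\hat\nu\le1$. Set $c_{h,i}=\hat\nu_i^\top\Lambda^{-1}\hat\nu$, and set $c_{h,i}=0$ for roll-ins added later. Then
$$\sum_ic_{h,i}^2+\lambda^2\|\Lambda^{-1}\hat\nu\|^2\le1,\qquad \hat\nu-\sum_ic_{h,i}\hat\nu_i=\lambda^2\Lambda^{-1}\hat\nu.$$
It follows that $\|\bar\nu-\sum_ic_{h,i}\bar\nu_i\|\le3\lambda$.

**Modified probes.** Keep the first summands of $X$ and $Y$, which have no selection bias. For $h\ge2$, replace the $h$-th summands by the combination, with coefficients $c_{h,i}$, of those recorded after the listed roll-ins. Use a new task for each recording.

Now $\|X\|\le H\sqrt p$, and the mean of $X$ is within $3H\lambda$ of $\bar x(w)$. This changes its inner product with $w-\bar\theta$ by at most $\zeta/2$.

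The selection bias of the modified probe is
$$\sum_{h,i}c_{h,i}\,\mathbb E\langle U_h(\nu_{\theta,i}-\nu_{\bar\theta,i})q_h^\top,\theta-\bar\theta\rangle=\langle F,Z\rangle,$$
where
$$F_{i\alpha\beta\beta'}=\sum_hc_{h,i}(U_h)_{\alpha\beta}(q_h)_{\beta'},\qquad Z_{i\alpha\beta\beta'}=\mathbb E\big[(\nu_{\theta,i}-\nu_{\bar\theta,i})_\beta\,(\theta-\bar\theta)_{\alpha\beta'}\big].$$
The array $F$ is known and satisfies $\|F\|\le H\sqrt{d_2}$. The array $Z$, defined from the final list, is common to all rounds and satisfies $\|Z\|\le2\sqrt p\,C_zH\sigma^2$.

**Weights and regret.** Let $F^{(t)}$ be the array of round $t$, and set
$$\Sigma'_{tt'}=4pC_z^2H^2\sigma^4\langle F^{(t)},F^{(t')}\rangle.$$
By Cauchy–Schwarz, the first inequality of Lemma A.2 holds for the modified biases, with $\Sigma'$ in place of $\Sigma$. Use the weights $\Sigma'+\zeta^2I$. Their diagonal entries are at most $\omega^2=(1+4pd_2C_z^2)\zeta^2$.

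Choose $n$ as in Lemma D.1 with $R_x=H\sqrt p$. By Hoeffding's inequality, polynomially many samples ensure (9), with the modified bias, and (10) in all rounds, except with probability $\zeta/2$. The last two steps of Appendix D.2 then bound the regret per step by $H\,\mathrm{Mad}+3\zeta+21\omega$. This proves Theorem 5.4. ∎

## F Proof of Proposition 5.2

Summing over trajectories shows that $J_\theta(\pi)=\langle f_\pi,\theta^{\otimes H}\rangle$ for a known vector $f_\pi\in\mathbb R^{d^H}$. Hence $\mathbb EJ_\theta(\pi)$ is also linear in $f_\pi$.

Among the vectors of the finitely many deterministic Markov policies, choose a basis of their span with maximum volume. By Cramer's rule, every $f_\pi$ is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Estimate $\mathbb EJ_\theta(\pi)$ for every basis policy to accuracy $\varepsilon/(4d^H)$, with total failure probability $\varepsilon/2$. This takes $\tilde O(d^{3H}/\varepsilon^2)$ single episodes and estimates the value of every deterministic Markov policy to accuracy $\varepsilon/4$.

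The policy with the largest estimate then has value at least $\mathbb EJ_\theta(\pi_{\bar\theta})-\varepsilon/2$. The failure event costs at most another $\varepsilon/2$ per step. ∎
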